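# A second-moment proof of the rate of the iterative plug-in bandwidth when residuals are correlated

Claude

*Autonomous unpublished manuscript*

## Summary

Herrmann, Gasser & Kneip (1992) found the rate at which an iterative plug-in bandwidth approaches the optimal one in kernel regression with equally spaced design and short-range dependent stationary residuals. Their argument uses moments of all orders of quadratic forms. We give a short, self-contained proof of the same rate. The conditions on the regression function, the kernels and the covariances are unchanged, but no moment beyond the second is needed. The rate holds for any fixed number of iterations from ten on. Its bias term is nonrandom whenever there are as many iterations as the original proof requires.

*Some key words:* Bandwidth selection; Contraction; Correlated residuals; Kernel estimator; Plug-in method.

## 1. Introduction

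Consider observations

$$Y_i=g(t_i)+\varepsilon_i\quad(i=1,\ldots,n),\tag{1·1}$$

where $t_i=(i-\frac12)/n$, the function $g$ is smooth and the residuals are stationary with mean zero. With $s_i=i/n$, the estimator of Gasser & Müller (1979) with kernel $W$ and bandwidth $b$ is

$$\hat g(t,b)=\sum_{i=1}^nY_i\int_{s_{i-1}}^{s_i}\frac1bW\Big(\frac{t-u}b\Big)du.\tag{1·2}$$

The best bandwidth depends on a weighted integral of $(g'')^2$. For independent residuals Gasser, Kneip & Köhler (1991) proposed to estimate this integral and the bandwidth in turn. Herrmann et al. (1992) extended the method and its rate of convergence to correlated residuals. Their theorem is our subject.

The original proof has two phases. Eight iterations bring the bandwidth to the right order, and the later ones reduce its variability. Every iterate is expanded, so the estimated integral has to be expanded at a random bandwidth in three different regimes. These expansions rest on a cumulant inequality for all even moments of a quadratic form, and on an adaptation of four lemmas of Gasser et al. (1991).

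Related iterations were studied by Engel, Herrmann & Gasser (1994) for densities and by Beran & Feng (2002) for fractional autoregressive errors. For selectors of cross-validation type with martingale difference errors, Benhenni, Girard & Louhichi (2021) need only a moment of order above sixteen, but use chaining for quadratic forms. We know of no earlier proof of the present theorem that avoids higher moments.

We keep the two phases and shorten the work by three observations.

(i) In the first phase only orders of magnitude are needed. One fixed test function bounds the estimated integral from below, and a variance bounds it from above.

(ii) In the second phase the term quadratic in the residuals is nonnegative, and its mean is already within the permitted error. Its fluctuations need not be studied.

(iii) What remains is a nonrandom contraction, strong enough to make up for the crude first phase. Here we use the fact that a quadratic functional has twice the Hölder exponent of its argument, an idea known from Bickel & Ritov (1988) and Giné & Nickl (2008).

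The method is recalled in § 2 and the results are stated in § 3. Appendix 1 contains the whole proof of the theorem. Appendix 2, which that proof does not use, settles a side question about the number of iterations.

## 2. Definition of the method

Fix $0<\delta<\frac12$ and put $J=[\delta,1-\delta]$. Let $v$ be twice continuously differentiable, positive in the interior of $J$ and zero elsewhere. Write $\|f\|^2=\int vf^2$, and suppose that $I=\|g''\|^2>0$. The target $b_M$ is a minimizer of

$$\mathrm{MISE}(b)=E\|\hat g(\cdot,b)-g\|^2\quad(0<b\le\delta).$$

As in the appendix of Herrmann et al. (1992), we work with $b\le\delta$, so that boundary kernels play no part.

Let $\gamma_\nu=E(\varepsilon_i\varepsilon_{i+\nu})$ and $S=\sum_{\nu\in\mathbb Z}\gamma_\nu$. The asymptotic counterpart of $b_M$ (Hart, 1991) is

$$b_A=\Big(\frac{C_1S}{nC_2^2I}\Big)^{1/5},\qquad C_1=\int v\int W^2,\qquad C_2=\int x^2W(x)\,dx.\tag{2·1}$$

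With a second kernel $W_2$, estimate $g''$ and $I$ by

$$\hat g_2(t,h)=\sum_{i=1}^nY_i\int_{s_{i-1}}^{s_i}\frac1{h^3}W_2\Big(\frac{t-u}h\Big)du,\qquad Q(h)=\|\hat g_2(\cdot,h)\|^2.$$

Given an estimator $\hat S$ of $S$, the selector is $\hat b=b_{i^*}$, where

$$b_0=\frac1n,\qquad b_k=\Big\{\frac{C_1\hat S}{nC_2^2\,Q(n^{1/10}b_{k-1})}\Big\}^{1/5}\quad(k=1,\ldots,i^*).\tag{2·2}$$

The recommended value is $i^*=11$. If $\hat S\le0$ or the denominator vanishes, $b_k$ may be given any positive value. The probability of this will tend to zero.

## 3. Asymptotic results

We make the following assumptions.

*Assumption* 1. The design is the equally spaced one of (1·1).

*Assumption* 2. The residuals have mean zero and are second-order stationary, with $\sum_{\nu\ge1}\nu|\gamma_\nu|<\infty$. Their spectral density has a positive lower bound, so that $S>0$.

*Assumption* 3. For some $p>2$ and the integer $l_p$ with $l_p<p\le l_p+1$, the derivative $g^{(l_p)}$ exists and is Hölder continuous of order $p-l_p$ on $[0,1]$. For some $0\le l<l_p$, the function $g^{(l)}$ is not constant on $J$ and attains its maximum or its minimum over $[0,1]$ at a point of $J$.

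*Assumption* 4. Both kernels are even and Lipschitz continuous on the real line, with support $[-1,1]$. Moreover $W$ is a probability density, $\int W_2=0$ and $\int x^2W_2(x)\,dx=2$.

These are the conditions of Herrmann et al. (1992), except that strict stationarity, higher moments and summable cumulants have been dropped from Assumption 2. Put

$$q=\min(p-2,2),\qquad r=2\min(q,1),$$

and let

$$B(h)=\int v(t)\Big\{\int_0^1\frac1{h^3}W_2\Big(\frac{t-u}h\Big)g(u)\,du\Big\}^2dt$$

be the noise-free version of $Q(h)$. The first proposition contains all that we need to know about $Q$. The bandwidth in it may depend on the data in any way.

**Proposition 1.** *Under Assumptions 1–4, let $\tilde h>0$ tend to zero in probability.*

(a) *We have $1/Q(\tilde h)=O_p(1)$.*

(b) *If $1/\tilde h=O_p(n^\alpha)$, then $Q(\tilde h)=O_p(1+n^{5\alpha-1})$.*

(c) *If $\log(n^{1/10}\tilde h)=O_p(1)$, then $Q(\tilde h)=B(\tilde h)+O_p(n^{-(q+3)/10})$.*

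The next statement is Proposition 2 of Herrmann et al. (1992). We prove it in full, following their treatment of the variance.

**Proposition 2.** *Under Assumptions 1–4, $b_M/b_A=1+O(n^{-q/10})$.*

**Theorem.** *Let Assumptions 1–4 hold, let $\hat S$ be a consistent estimator of $S$ with finite mean, and fix $i^*\ge10$. Then $\hat b=b_M(1+A_n+R_n)$, where, for a constant $C$,*

$$|A_n|\le C\{n^{-q/10}+|E(\hat S)-S|\},\qquad R_n=O_p\{n^{-(q+3)/10}+|\hat S-E(\hat S)|\}.\tag{3·1}$$

*The term $A_n$ can be taken nonrandom if*

$$(i^*-8)r\ge q+3.\tag{3·2}$$

*Remark* 1. With $i^*=11$, formula (3·1) is the expansion stated by Herrmann et al. (1992), for every $q$. Their proof is given for $i^*>9+2/q$, and this implies (3·2). Indeed it gives $(i^*-8)r>2q+4$ if $q\le1$, and $(i^*-8)r\ge6$ if $q\ge1$. Thus $A_n$ is nonrandom in every case that they treat. For eleven iterations their condition reads $q>1$, while (3·2) reads $q\ge\frac35$.

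One may ask whether eleven iterations always allow a nonrandom $A_n$. They do not, so the original statement cannot be read in that way for all $q$.

*Remark* 2. Let $i^*=11$.

(a) If, in the setting of the Theorem, the residuals are also strictly stationary with absolutely summable fourth cumulants, then $A_n$ can be taken nonrandom for all $q\ge\frac25$.

(b) For each $0<q<\frac25$ there is an example satisfying Assumptions 1–4, with independent standard normal residuals and $\hat S=S$, in which it cannot.

## Appendix 1

### *Proofs*

Positive constants $c$ and $C$ may change from line to line, and $n$ is large. Write $U_h(x)=h^{-1}U(x/h)$ and $D=h\,\partial/\partial h$.

Let $Y(u)=Y_i$ on $(s_{i-1},s_i]$ and $Z=Y-g$, all three functions being zero outside $[0,1]$. On the $i$th interval $Z=\varepsilon_i+O(n^{-1})$, with a nonrandom remainder. Since $E(\sum c_i\varepsilon_i)^2\le\sum|\gamma_\nu|\sum c_i^2$, the Cauchy–Schwarz inequality gives

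$$E\Big(\int fZ\Big)^2\le\frac Cn\int f^2\tag{A1}$$

for every nonrandom square integrable $f$.

Put $K(x)=\int_{-\infty}^x(x-y)W_2(y)\,dy$ and $L=-(xK)'$, so that $K''=W_2$ and $DK_h=L_h$. By Assumption 4 the functions $K$, $L$, $W_2$ and $L''=-3W_2-xW_2'$ are bounded and even, and vanish outside $[-1,1]$. Their integrals are $1$, $0$, $0$ and $0$. Define

$$T_hf=h^{-2}(W_2)_h*f=(K_h)''*f,\qquad\text{so that}\qquad(DT_h)f=h^{-2}(L'')_h*f.$$

Since $W_2$ is Lipschitz, the functions of $h$ differentiated below are locally Lipschitz, and hence are integrals of their derivatives. We have $\hat g(\cdot,b)=W_b*Y$ and $\hat g_2(\cdot,h)=T_hY$. As $T_h$ is a symmetric operator,

$$Q(h)=B(h)+2\int\psi_hZ+\|T_hZ\|^2,\qquad\psi_h=T_h(vT_hg).\tag{A2}$$

**Lemma.** *Under Assumptions 3 and 4, uniformly for $0<h\le\delta$,*

$$B(h)=I+O(h^q),\qquad DB(h)=O(h^r),\qquad\sup|\psi_h|+\sup|D\psi_h|=O(h^{q-2}).$$

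*Proof.* Both $f=g''$ on $[0,1]$ and $f=vg''$ on the real line satisfy

$$|f(t+x)-f(t)|\le C|x|^{r/2},\qquad|f(t+x)-2f(t)+f(t-x)|\le C|x|^q.$$

For each of the four even kernels $U$ above, the second inequality gives $U_h*f=f\int U+O(h^q)$. Hence, on $J$,

$$T_hg=K_h*g''=g''+O(h^q),\qquad DT_hg=L_h*g''=O(h^q),\tag{A3}$$

which proves the first claim. It also follows that $T_h$ and $DT_h$ map $vg''$ to functions that are $O(h^{q-2})$. They do the same to any function that is $O(h^q)$. The third claim now follows from (A3) and

$$D\psi_h=(DT_h)(vT_hg)+T_h(vDT_hg).$$

Finally let $f=vg''$. By (A3), $DB=2\int f\,(L_h*g'')+O(h^{2q})$. Because $L$ is even with integral zero,

$$2\int f\,(L_h*g'')=-\int_0^1\!\!\int_0^1L_h(t-u)\{f(t)-f(u)\}\{g''(t)-g''(u)\}\,du\,dt=O(h^r).$$

Since $r\le2q$, this proves the second claim. □

*Proof of Proposition* 1. (a) As $I>0$, there is a polynomial $\phi$ such that $f=v\phi$ satisfies $\int fg''>0$. By the Cauchy–Schwarz inequality,

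$$\|\phi\|\,Q(h)^{1/2}\ge\int f\,T_hY=\int Y\,(K_h*f'').$$

Now $K_h*f''\to f''$ uniformly as $h\to0$, and $E\int|Y|\le C$. At $h=\tilde h$ the right-hand side is therefore $\int Yf''+o_p(1)$. By (A1) this tends in probability to $\int gf''=\int fg''>0$.

(b) By (A1), $E\|DT_hZ\|^2\le C/(nh^5)$ for all $h>0$. Also $T_hZ\to0$ uniformly as $h\to\infty$. We use the standard device of bounding a supremum by the integral of the derivative. For every $a>0$,

$$E\sup_{h\ge a}\|T_hZ\|\le\int_a^\infty E\|DT_hZ\|\,\frac{dh}h\le C(na^5)^{-1/2}.\tag{A4}$$

Take $a=n^{-\alpha}/\lambda$ with $\lambda$ fixed and large, so that $\tilde h\ge a$ with probability as near to one as we please. The claim follows because $Q(h)\le2B(h)+2\|T_hZ\|^2$ and $B$ is bounded on $(0,\delta]$.

(c) It suffices to bound the last two terms of (A2) uniformly on $[a,a']=[n^{-1/10}/\lambda,\lambda n^{-1/10}]$, for fixed $\lambda>1$. By (A4) the last term is $O_p(n^{-1/2})$, which is enough because $q\le2$. The function $\psi_h$ vanishes outside $[0,1]$, so (A1) and the Lemma give

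$$E\sup_{a\le h\le a'}\Big|\int\psi_hZ\Big|\le E\Big|\int\psi_aZ\Big|+\int_a^{a'}E\Big|\int(D\psi_h)Z\Big|\,\frac{dh}h=O(n^{-1/2}a^{q-2})=O(n^{-(q+3)/10}).\qquad\square$$

*Proof of Proposition* 2. Let $t\in J$ and $b\le\delta$. For all integers $i$ put $w_i=\int_{s_{i-1}}^{s_i}W_b(t-u)\,du$, where $s_i=i/n$. For $u\in(s_{i-1},s_i]$, Lipschitz continuity gives

$$|nw_{i+\nu}-W_b(t-u)|\le C(|\nu|+1)/(nb^2).$$

Multiply the difference by $\gamma_\nu W_b(t-u)/n$, integrate over $u$, and sum over $i$ and $\nu$. This yields

$$\operatorname{var}\hat g(t,b)=\sum_\nu\gamma_\nu\sum_iw_iw_{i+\nu}=\frac S{nb}\int W^2+O\{(nb)^{-2}\}.$$

For the bias, $E\hat g(\cdot,b)=W_b*g+O(n^{-1})$, and Taylor's formula gives $W_b*g-g=\frac12C_2b^2g''+O(b^{2+q})$ on $J$. Hence, uniformly for $x$ in compact subsets of $(0,\infty)$,

$$\mathrm{MISE}(xb_A)=\tfrac14C_2^2Ib_A^4\{x^4+4/x+O(n^{-q/5})\}.\tag{A5}$$

We next show that $b_M/b_A$ stays in such a subset. By (A5), $\mathrm{MISE}(b_M)=O(n^{-4/5})$. The $w_i$ sum to one and at most $2nb+2$ of them are nonzero. The lower bound on the spectral density thus gives $\operatorname{var}\hat g(t,b)\ge c\sum w_i^2\ge c/(nb+1)$. Therefore $b_M\ge cn^{-1/5}$.

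For the upper bound, suppose that $W_b*g=g$ on $J$ for some $b\le\delta$. The same identity then holds for the function $g^{(l)}$ of Assumption 3. If $g^{(l)}$ takes its extreme value at $t\in J$, it must be constant on $[t-b,t+b]$, since its weighted average there equals that value. The set of such $t$ is thus nonempty, closed and open in $J$. So $g^{(l)}$ is constant on $J$, a contradiction.

It follows that the continuous function $b^{-2}\|W_b*g-g\|$ has no zero in $(0,\delta]$. Its limit at zero is positive, so it is bounded away from zero. Hence $\mathrm{MISE}(b)^{1/2}\ge cb^2-C/n$, and $b_M\le Cn^{-1/5}$.

We may now use (A5) to compare $x=b_M/b_A$ with $x=1$. This gives $x^4+4/x-5=O(n^{-q/5})$. The left-hand side and its derivative vanish at $1$, and its second derivative is at least $8$. So $(x-1)^2=O(n^{-q/5})$. □

*Proof of the Theorem.* We first show by induction that, for each fixed $k$,

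$$b_k=O_p(n^{-1/5}),\qquad1/b_k=O_p(n^{\alpha_k}),\qquad\alpha_k=\max(10-k,2)/10.$$

This is true for $k=0$. If it holds for $k-1$, then $\tilde h=n^{1/10}b_{k-1}$ tends to zero in probability. Proposition 1(a) gives $b_k^5=O_p(n^{-1})$. Proposition 1(b), with $\alpha=\alpha_{k-1}-\frac1{10}$, gives $b_k^{-5}=O_p(n+n^{5\alpha})$. This completes the induction. Thus $x_k=b_k/b_A$ satisfies $\log x_k=O_p(1)$ for $k\ge8$.

Let $\bar S$ be the point of $[\frac12S,2S]$ nearest to $E(\hat S)$. Then $|\bar S-S|\le|E(\hat S)-S|$ and, with probability tending to one, $|\hat S-\bar S|\le|\hat S-E(\hat S)|$. Put

$$\beta_n=n^{-q/10}+|\bar S-S|,\qquad\eta_n=n^{-(q+3)/10}+|\hat S-\bar S|,\qquad F_n(x)=\Big\{\frac{\bar SI}{S\,B(n^{1/10}b_Ax)}\Big\}^{1/5}.$$

The map $F_n$ is nonrandom. By the Lemma, uniformly on compact subsets of $(0,\infty)$,

$$F_n=(\bar S/S)^{1/5}+O(n^{-q/10})=1+O(\beta_n),\qquad F_n'=O(n^{-r/10}).\tag{A6}$$

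In particular $F_n$ maps $[\frac12,2]$ into itself.

By (2·1) and (2·2), $x_k^5=\hat SI/\{S\,Q(n^{1/10}b_Ax_{k-1})\}$. For $k\ge9$, Proposition 1(c) and the Lemma therefore show that $x_k\to1$ in probability and that

$$x_k=F_n(x_{k-1})+O_p(\eta_n).\tag{A7}$$

For $i^*\ge10$, set $y=F_n(x_{i^*-1})$ if $x_{i^*-1}\in[\frac12,2]$, and $y=1$ otherwise. The second case has probability tending to zero, so

$$x_{i^*}=y+O_p(\eta_n),\qquad|y-1|\le C\beta_n.\tag{A8}$$

To obtain a nonrandom $y$, define $y_8=1$ and $y_k=F_n(y_{k-1})$. By (A6), (A7) and the mean value theorem,

$$x_k-y_k=O_p(n^{-r/10}|x_{k-1}-y_{k-1}|+\eta_n)\quad(k\ge9).\tag{A9}$$

As $x_8-y_8=O_p(1)$, we get $x_k-y_k=O_p(n^{-(k-8)r/10}+\eta_n)$. Under (3·2), therefore, (A8) holds with $y=y_{i^*}$.

In either case put $A_n=yb_A/b_M-1$ and $R_n=(x_{i^*}-y)b_A/b_M$. Then (A8) and Proposition 2 give (3·1). □

## Appendix 2

### *Eleven iterations and rough regression functions*

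Two published results are used, both only for the example in Remark 2(b).

(i) There is an absolute constant $C$ such that every nonzero polynomial $P$ of degree at most two in independent standard normal variables satisfies $\operatorname{pr}\{|P|\le s(EP^2)^{1/2}\}\le Cs^{1/2}$ for all $s>0$ (Carbery & Wright, 2001).

(ii) The function $(1-|x|)_+^4(1+4|x|)$ on $\mathbb R^3$ is positive definite, and so has a nonnegative Fourier transform (Wendland, 1995).

*Proof of Remark* 2(a). Fix $j\in\{2,\ldots,9\}$ and let $n^{j/10}h$ range over a compact subset of $(0,\infty)$. Put $\mu=(nh^5)^{-1}$ and $\bar Q(h)=EQ(h)$. By (A1) and (A3), $E\|T_hY\|^2+E\|DT_hY\|^2\le C\mu$, so that $\bar Q+E|DQ|\le C\mu$.

The part of $Q$ linear in the residuals is $2\int(Y-EY)\,T_h(vT_hEY)$. The operators $T_h$ and $DT_h$ have $L^2$ norm $O(h^{-2})$. Hence this part and its image under $D$ have variance $O(n^{-1}h^{-4}\mu)=O(h\mu^2)$.

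The quadratic part is $\sum a_{im}\varepsilon_i\varepsilon_m$, where $a_{im}=\int v\,(T_h1_i)(T_h1_m)$ and $1_i$ is the indicator of $(s_{i-1},s_i]$. Both $a_{im}$ and $Da_{im}$ are $O(\mu/n)$ and vanish for $|t_i-t_m|>3h$. Since $h\to0$ and $nh\to\infty$, we have uniformly

$$a_{im}=\frac\mu n\Big\{v(t_i)\,(W_2*W_2)\Big(\frac{t_i-t_m}h\Big)+o(1)\Big\}.$$

As $W_2*W_2$ is continuous and positive at zero, and the spectral density is bounded below,

$$\bar Q\ge c\sum a_{ii}\ge c\mu,\qquad\sum a_{im}^2\ge ch\mu^2.\tag{A10}$$

Summability of the covariances and fourth cumulants bounds the absolute row sums of the covariance matrix of the products $\varepsilon_i\varepsilon_m$. The variance of a quadratic form is thus at most $C$ times the sum of its squared coefficients. Altogether $\operatorname{var}Q+\operatorname{var}DQ\le Ch\mu^2$. Integrating the derivative, as in Proposition 1(c), we obtain on the given range

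$$\sup|Q/\bar Q-1|=O_p(n^{-j/20}),\qquad D\log\bar Q=O(1).$$

Let $\bar b_k$ be given by (2·2) with $\bar Q$ and $\bar S$ in place of $Q$ and $\hat S$. For $k\le8$, induction with $j=10-k$ shows that $\bar b_k$ has exact order $n^{-(10-k)/10}$ and that

$$\log(b_k/\bar b_k)=O_p(n^{-(10-k)/20}+|\hat S-\bar S|).\tag{A11}$$

Now start (A9) from $y_8=\bar b_8/b_A$. This gives $x_{11}-y_{11}=O_p(n^{-(1+3r)/10}+\eta_n)$, and $1+3r\ge q+3$ when $q\ge\frac25$. □

*Proof of Remark* 2(b). Take $K(x)=\frac32(1-|x|)_+^4(1+4|x|)$ and $W_2=K''$, with any admissible $W$ and $v$. Let $\kappa(s)=\int K(x)\cos(sx)\,dx$. The three-dimensional Fourier transform of $K(|x|)$ at radius $s$ is $-2\pi\kappa'(s)/s$. By (ii), $\kappa$ decreases to zero on $[0,\infty)$. Since $K\ge0$, also $\kappa\kappa'<0$ on $(0,1]$.

Define $g$ by $g(\frac12)=g'(\frac12)=0$ and

$$g''(t)=\sum_\omega d_\omega\cos(\omega t)\quad(\omega=0,1,2,4,8,\ldots),$$

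where $d_\omega=\omega^{-q}$ for $\omega\ge1$, and $d_0$ is so large that $g''>0$. This Weierstrass function is Hölder continuous of order $q$, so Assumption 3 holds with $p=2+q$ and $l=0$. We have

$$B(h)=\sum_{\omega,\omega'}d_\omega d_{\omega'}\,\kappa(h\omega)\kappa(h\omega')\int v(t)\cos(\omega t)\cos(\omega't)\,dt.$$

Let $M=\max(\omega,\omega')\ge1$. Two integrations by parts show that the integral is $O(M^{-2})$, plus $\frac12\int v$ if $\omega=\omega'$. Also $D\{\kappa(h\omega)\kappa(h\omega')\}$ is bounded and is $O(h^2M^2)$. Hence, for small $h$,

$$DB(h)=\Big(\int v\Big)\sum_{\omega\ge1}\omega^{-2q}\,h\omega\,\kappa(h\omega)\kappa'(h\omega)+O(h^2)\le-ch^{2q},$$

because no term of the sum is positive and one has $\frac12\le h\omega<1$. Thus $|F_n'|\ge cn^{-q/5}$ on each compact subset of $(0,\infty)$.

Suppose that $A_n$ were nonrandom, and let $x_k^\circ$ come from an independent copy of the data. Then $x_{11}-x_{11}^\circ=O_p(n^{-(q+3)/10})$. Using (A7) backwards three times, we find

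$$x_8-x_8^\circ=O_p(n^{-(3-5q)/10})=o_p(n^{-1/10}).\tag{A12}$$

Put $\bar h=n^{1/10}\bar b_7$, which has exact order $n^{-1/5}$. By (A11), $\log(n^{1/10}b_7/\bar h)=O_p(n^{-3/20})$. At this order $E|DQ|\le C$, so Markov's inequality applied to the integral of $|DQ|/h$ gives

$$Ix_8^{-5}=Q(n^{1/10}b_7)=Q(\bar h)+O_p(n^{-3/20}).$$

By (A12), two independent copies of $Q(\bar h)$ then differ by $o_p(n^{-1/10})$. But their difference is a Gaussian polynomial of degree two, with variance at least $4\sum a_{im}^2\ge cn^{-1/5}$ by (A10). This contradicts (i). □
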